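# Tight Time Bounds under ETH for Personalized Price Optimization with Costs on Total Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** When prices determine the distribution of demand, gradient methods can find stationary prices. Hikima and Takeda asked for methods that find globally optimal ones. We determine how fast such a method can be on a multi-agent class of their problem. Independent buyers receive personal prices and respond by a logit rule, the number of products is fixed, and the seller pays a cost on total sales. Let $N$ bound the number of buyers, the price sensitivity, the numerical data and the inverse additive error. Suppose that each term of the cost involves at most $r$ products. Under the Exponential Time Hypothesis (ETH), the optimal running time is $N^{\Theta(\log N)}$ for $r=1$ and $N^{\Theta((\log N/\log\log N)^r)}$ for $r\ge2$. The upper bounds adapt known moment-matching methods. Our contribution is the matching lower bounds, which hold even for convex nondecreasing costs.

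## 1. Introduction

A seller with nonlinear costs cares about the whole distribution of demand, and prices are the means of controlling it. Hikima and Takeda [1] formulated this task as a non-convex stochastic problem with a known decision-dependent distribution. They developed a gradient method for stationary points, specialized it to applications with many agents, and left global optimization as their first direction for future work.

There is a natural candidate for a global method when the cost depends only on the total sales of a few products. The distribution of the totals is nearly determined by a few moments of the purchase probabilities, so one can search over these moments [2–4]. This takes quasi-polynomial time. The number of distinguishable distributions is also known to be quasi-polynomial [3, 4]. However, that count limits only algorithms that enumerate distributions. It leaves open whether convexity of the cost, or a better search, gives a faster method.

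We show that, under ETH, nothing improves on moment matching by more than a constant factor in the exponent. Put

$$
\varphi_1(N):=\log N,\qquad \varphi_r(N):=\Big(\frac{\log N}{\log\log N}\Big)^r\quad(r\ge2).
$$

Consider personalized logit pricing with a fixed number of products, instances of size $N$, and cost terms involving at most $r$ products each. Additive error $1/N$ can be reached in time $N^{O(\varphi_r(N))}$ (Theorem 9). Under ETH it requires time $N^{\Omega(\varphi_r(N))}$, even for convex costs (Theorem 7). In contrast, a $1/N$-stationary point can be found in polynomial time.

A tight reduction has to store a constant number of logical constraints per bit of every relevant moment. We do this by placing buyers at integer points and reading the moments modulo many primes. For $r\ge2$ the points come from the Chinese remainder theorem. For $r=1$ that placement is too wasteful, and we route the constraints with Vinogradov's three primes theorem. A sum of exponentials then turns any mismatch of moments into lost profit.

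**Notation.** We write $[k]:=\{1,\dots,k\}$, $|\cdot|$ for the $\ell_1$ norm, and $e_k$ for a unit vector. For a multi-index $\beta$, we write $a^\beta:=\prod_k a_k^{\beta_k}$. The sum of the absolute coefficients of a power series $F$ is denoted by $\|F\|$. This norm is submultiplicative. Implicit constants depend only on the number of products.

## 2. Related Works

### 2.1 Price Optimization and Customer Selection

Pham and Mai [5] study global algorithms for constrained logit pricing. Zhu, He and Tawarmalani [6] prove NP-hardness of mixed logit pricing by a reduction from Partition with many products. Cominetti et al. [7] study which customers should receive a last-minute offer. In our problem the number of products is fixed and the accuracy is only inverse polynomial. The difficulty comes from the cost of random total demand.

### 2.2 Moment Matching

Daskalakis and Papadimitriou [2] constructed small total variation covers for sums of independent indicators. Diakonikolas, Kane and Stewart [3, 4] determined the cover size for sums of independent variables with $r+1$ outcomes; see also [8]. Up to factors polynomial in the number of summands, an optimal $\epsilon$-cover has size $(1/\epsilon)^{\Theta(\varphi_r(1/\epsilon))}$. Moment matching also gives approximation schemes for stochastic knapsack [9].

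The papers [3, 4] are the closest to ours. Section 5 adapts their Fourier method, and our use of generating functions to detect moment differences follows the cover lower bound in [4]. We are not aware of an earlier lower bound on *running time* that matches their exponents.

### 2.3 Hardness of Moment Problems

Gandikota, Ghazi and Grigorescu [10] prove NP-hardness of subset sum with several prescribed moments. They use auxiliary numbers to repair unwanted moments, and our slack items have the same role. Their numbers have at least as many digits as the formula has clauses, whereas ours must have far fewer. The factorization of exponentials over independent sums was used for algorithms by Li and Deshpande [11]. We use it to construct hard costs.

## 3. Optimization Problem

### 3.1 Problem Definition

There are $n$ products and $m$ independent buyers. Buyer $i$ is quoted one price $x_i\in[0,1]$ and accepts it with probability

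$$
q_i(x_i):=\frac1{1+e^{\gamma(x_i-\alpha_i)}}.
$$

After accepting, the buyer takes product $k$ with probability $\lambda_{ik}$. With the remaining probability $1-|\lambda_i|$, the buyer does not show up and pays nothing. Let $\xi_i\in\{0,e_1,\dots,e_n\}$ be the purchase, and let $S:=\sum_i\xi_i$. The problem is

$$
\mathrm{(P)}\qquad \max_{x\in[0,1]^m}\ \Pi(x):=\mathbb E\Big[\sum_i x_i|\xi_i|-c(S)\Big].
$$

### 3.2 Assumptions

**Assumption 1.** The integers $1\le r\le n$ are fixed. The cost is $c(s)=\sum_{J\subseteq[n],\,|J|=r}c_J(s_J)$, where each $c_J$ is given as a table on $\{0,\dots,m\}^r$.

**Assumption 2.** The input includes an integer $N$ such that $m\le N$, $0<\gamma\le N$ and $|c_J|\le N$. Moreover, $\alpha_i\in[0,1]$, and every input number is rational with at most $N$ bits.

To *solve* (P) means to return $x$ with $\Pi(x)\ge\max\Pi-1/N$. A cost is called convex if it is the restriction of a convex function.

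**Proposition 1.** *Under Assumptions 1 and 2, the realized profit is $\sqrt m$-Lipschitz in $x$, and the revenue is linear in $\xi$. The law of $\xi$ is differentiable in $x$, has a fixed finite support, and satisfies $\|\nabla_x\log\Pr(\xi\mid x)\|_2\le\gamma\sqrt m$. The gradient of $\Pi$ is $N^{O(1)}$-Lipschitz. Both $\Pi$ and $\nabla\Pi$ can be evaluated to inverse polynomial accuracy in time $N^{O(1)}$.*

Thus (P) belongs to the framework of [1], and projected gradient ascent finds a $1/N$-stationary point in time $N^{O(1)}$. All proofs are in Appendix A.

### 3.3 Application Examples

Separate production costs $\sum_k c_k(S_k)$, the form used for multiproduct pricing in [1], correspond to $r=1$. Products that share machines in pairs give $r=2$. A congestion cost that depends jointly on the loads of $n$ lanes gives $r=n$. As $\gamma$ grows, (P) approaches an overbooking problem in which the seller chooses which requests to accept.

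## 4. Proposed Reduction

It suffices to treat $n=r$, since products that nobody buys can be added. Let $t$ be a sufficiently large multiple of $100$, and set

$$
d:=rt,\qquad D:=13d,\qquad
(H,\Lambda):=\begin{cases}(13t,\ t),&r=1,\\ (t^4,\ t\log t),&r\ge2.\end{cases}
$$

We will encode $\Theta(t^r\Lambda)$ clauses in an instance with $\log N=\Theta(\Lambda)$.

### 4.1 Preliminaries

Besides Chebyshev's estimates for primes, we use two published results.

* **Sparsification [12].** Under ETH, there is $\delta_0>0$ such that 3-SAT with $M$ clauses cannot be decided in deterministic time $O(2^{\delta_0M})$.
* **Three primes.** Every sufficiently large odd $h$ has $\Omega(h^2/\log^3h)$ representations as a sum of three primes, each within $h/1000$ of $h/3$. This form of Vinogradov's theorem follows from [13, Corollary 1.7], applied to $(n_1,n_2,h-n_1-n_2)$.

**Definition 1.** A *system* has variables $z_v\in\{0,1\}$. Each of its equations either is $z_u-z_v=0$ or requires a sum of at most three variables to equal $1$. Its *size* is the number of incidences between variables and equations. It is *sparse* if every variable occurs in one, two or three equations.

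**Lemma 2.** *Take $k+1$ consecutive integer nodes in $[0,H']$, where $k\ge1$. Each Lagrange basis polynomial $f(a)$ for these nodes is integer-valued on $\mathbb Z$, and $k!f$ has integer coefficients. As a polynomial in $a/H'$, it has norm at most $(4eH'/k)^k$.*

For $H'=H$ and $t\le k\le D$, this bound is $2^{O(\Lambda)}$. The same holds for products over $r$ coordinates.

### 4.2 Placing Equations on Residue Classes

**Definition 2.** A *layout* of a system consists of a set $\mathcal P$ of primes larger than $2d$, a position $a_v\in[H]^r$ for each variable, and a *channel* $(\ell_e,b_e)\in\mathcal P\times\{0,\dots,t\}^r$ for each equation $e$. We require that

* $a_v\equiv b_e\pmod{\ell_e}$ for every variable $v$ of $e$, and
* at most $\log_3t$ equations share any channel.

**Lemma 3.** *There is $\kappa>0$ with the following property. Every sparse system of size at most $\kappa t^r\Lambda$ can be converted, in deterministic time $t^{O(1)}$, into an equisatisfiable system with $O(t^r\Lambda)$ variables and a layout. The layout satisfies $L:=\prod_{\ell\in\mathcal P}\ell=2^{O(\Lambda)}$. If $r=1$, all positions are at least $t$.*

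### 4.3 From Layouts to Moments

Next we construct $m$ *items*, partitioned into $G$ nonempty groups. Group $g$ has a position $a_g\in[H]^r$ and an integer target $\hat y_g$. Item $i$ has an integer weight $y_i$, and its position $a_i$ is that of its group. Write $\bar a:=a/H$. For a set $A$ of items, define

$$
U_\beta(A):=\sum_{i\in A}\bar a_i^\beta-\sum_g\bar a_g^\beta,\qquad
V_\beta(A):=\sum_{i\in A}y_i\bar a_i^\beta-\sum_g\hat y_g\bar a_g^\beta .
$$

**Lemma 4.** *From the output of Lemma 3, one can construct such items and an integer $Q=2^{O(\Lambda)}$ in time $2^{O(\Lambda)}$. They satisfy $m,|y_i|,|\hat y_g|\le Q$ and the following.*

1. *If the system is solvable, some $A$ with exactly one item per group has $V_\beta(A)=0$ for all $|\beta|\le2d$.*
2. *If it is unsolvable, every $A$ satisfies one of these alternatives:*
   * *$|U_\beta(A)|\ge1/Q$ for some $1\le|\beta|\le D$;*
   * *$U_\beta(A)=0$ for all $1\le|\beta|\le D$, and $|V_\beta(A)|\ge1/Q$ for some $|\beta|\le d$.*

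*If $r\ge2$, then $m=O(t^r\Lambda)$. If $r=1$, then $G\le13t$ and all positions are at least $t$.*

### 4.4 From Moments to Purchase Probabilities

Each item becomes a buyer whose purchase probabilities are its scaled position, slightly perturbed by its weight. The difference between the degrees $d$ and $2d$ in Lemma 4 becomes a gap in the generating function near the point $(1,\dots,1)$.

**Lemma 5.** *In time $2^{O(\Lambda)}$, one can compute vectors $\lambda_i,\mu_g\in(0,1/r]^r$ and numbers $0<\omega\le1/2$ and $2^{-O(\Lambda)}\le\theta\le1$, all rational with $t^{O(1)}$ bits, that have the following properties. Let $W:=\omega\{0,\frac1{2D},\frac2{2D},\dots,1\}^r$ and*

$$
\Delta_A(w):=\sum_{i\in A}\log(1+\lambda_i^\top w)-\sum_g\log(1+\mu_g^\top w).
$$

1. *If the system is solvable, some $A$ with $|A|=G$ has $\sum_{w\in W}\Delta_A(w)^2\le\theta^2/12$.*
2. *If it is unsolvable, every $A$ has $|\Delta_A(w)|\ge\theta$ for some $w\in W$.*

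*If $r\ge2$, then $\omega\le1/m$. If $r=1$, then $\omega=\Omega(1)$ and $\lambda_i\ge1/30$.*

### 4.5 Convex Cost and Lower Bound

Let $S_A$ be the total sales when exactly the buyers in $A$ accept, and put

$$
\operatorname{val}(A):=\sum_{i\in A}\alpha_i|\lambda_i|-\mathbb E\,c(S_A).
$$

**Lemma 6.** *There are values $\alpha_i\in[1/4,1/2]$, a threshold $T$, a rational gap $2^{-O(\Lambda)}\le\epsilon_0\le1$, and a convex nondecreasing cost $c$ such that*

$$
\max_A\operatorname{val}(A)\ge T\ \text{ if the system is solvable},\qquad
\max_A\operatorname{val}(A)\le T-\epsilon_0\ \text{ otherwise}.
$$

*The cost satisfies $c(0)=0$, has marginal costs at most $1/2$, and has rational table entries with $t^{O(1)}$ bits. In time $2^{O(\Lambda)}$, one can compute $c$ and $\epsilon_0$ exactly, and $\alpha_i$ and $T$ to any prescribed accuracy $2^{-O(\Lambda)}$.*

**Theorem 7.** *Fix $1\le r\le n$ and assume ETH. There is $\delta>0$ such that no deterministic algorithm solves (P) under Assumptions 1 and 2 in time $O(N^{\delta\varphi_r(N)})$. This holds even for convex nondecreasing costs with marginal costs at most $1/2$. For $r\ge2$, it holds with only $m=O(\varphi_r(N)\log N)$ buyers.*

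## 5. Matching Algorithm

We give a self-contained version of the method of [3, 4]. Fix a set $J$ of $r$ products. A buyer's contribution to $S_J$ has a law $p=(p_0,\dots,p_r)$ on $\{0,e_1,\dots,e_r\}$.

Let $\rho:=1/2$ if $r=1$. Otherwise, let $\rho$ be the largest power of $1/2$ not exceeding $(\log N)^{-1/4}$. The *mode* $k^*$ of $p$ is its first most likely outcome. An outcome $k\ne k^*$ is *heavy* if $p_k>\rho/(4r)$. The *class* of $p$ consists of its mode, its heavy outcomes, and the numbers $\lfloor\log_2p_k\rfloor$ for heavy $k$. For constants $C_1$ and $C_2$, set

$$
K_0:=\lceil C_1\rho^{-2}\log N\rceil,\qquad D_0:=\lceil C_1\log N/\log(1/\rho)\rceil .
$$

**Definition 3.** In a sequence of laws, the first $K_0$ members of each class are *early*, and the others are *late*. The *signature* of the sequence records

* the early laws of each class;
* for each mode $k^*$, the number of late laws with that mode;
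* for each $k^*$ and $1\le|\beta|\le D_0$, the sum of $\prod_{k\ne k^*}p_k^{\beta_k}$ over those late laws, with each summand rounded down to a multiple of $N^{-C_2}$.

**Lemma 8.** *For suitable $C_1,C_2$ and large $N$, the following holds. If two sequences of at most $N$ laws have the same signature, then the distributions of their independent sums are within $N^{-3}$ in $\ell_1$ distance.*

**Algorithm 1.** Discretize the prices and probabilities, and process the buyers in order. For each reachable tuple of signatures, one signature per set $J$, keep a partial price vector of largest expected revenue. Finally, evaluate the surviving vectors and return the best.

**Theorem 9.** *Under Assumptions 1 and 2, Algorithm 1 solves (P) in time $N^{O(\varphi_r(N))}$. The cost need not be convex.*

## 6. Conclusion

Under ETH, we determined the running time of personalized logit pricing with a fixed number of products, up to a constant factor in the exponent. The exponent depends on how many products interact in one cost term, and convexity does not reduce it. In particular, with $N$ written in unary, (P) is neither solvable in polynomial time nor NP-hard unless ETH fails.

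The hard instances use personal prices, a price sensitivity that grows with $N$, and a cost constructed by the reduction. They do not cover the common-price model in the experiments of [1]. We also leave open the complexity of (P) when the cost has only a constant number of linear pieces.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

The gradient of the realized profit has entries $|\xi_i|\le1$, and $|\xi_i|=\sum_k\xi_{ik}$ is linear. The support is fixed because $0<q_i<1$. The $i$th entry of $\nabla_x\log\Pr(\xi\mid x)$ is

$$
-\gamma(1-q_i)\quad\text{if }\xi_i\ne0,\qquad
\frac{\gamma|\lambda_i|q_i(1-q_i)}{1-|\lambda_i|q_i}\quad\text{if }\xi_i=0.
$$

Both expressions have absolute value at most $\gamma$.

The first two derivatives of the law of $\xi_i$ have $\ell_1$ norms at most $2\gamma$ and $2\gamma^2$. The realized profit is $O(N)$, so each entry of $\nabla^2\Pi$ is $O(N^3)$. The law of $S$ and its derivatives are computed by convolution on $(m+1)^n$ points. ∎

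### A.2 Proof of Lemma 2

For nodes $s,\dots,s+k$, the polynomial belonging to $s+j$ is

$$
\pm\frac{\prod_{l\ne j}(a-s-l)}{j!(k-j)!}=\pm\binom{a-s}{j}\binom{a-s-j-1}{k-j}.
$$

This proves both integrality claims. Each linear factor has norm at most $2H'$ in the variable $a/H'$. Hence the norm is at most $(2H')^k2^k/k!\le(4eH'/k)^k$. ∎

### A.3 Proof of Lemma 3

**Case $r\ge2$.** Each equation shares a variable with at most six others. Color the equations with seven colors so that equations sharing a variable have different colors.

Let $\mathcal P$ consist of the first $7t$ primes above $2d$. These are $O(t\log t)$, so $L=2^{O(\Lambda)}$. Give each color $t$ primes of its own. Its channels can then hold $t(t+1)^r\lfloor\log_3t\rfloor$ equations, which suffices for small $\kappa$.

Each variable is subject to at most three congruences with distinct prime moduli. The Chinese remainder theorem, applied in each coordinate, gives a position in $[t^4]^r$.

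**Case $r=1$.** Put $u:=t/100$, and let $\mathcal P$ be the primes in $[3t-2u,3t+2u]$. Then $|\mathcal P|=O(t/\log t)$ and $L=2^{O(t)}$.

Independently, give each variable $v$ a uniform even position $a_v$ within $u$ of $3t+t/2$. Give each equation $e$ a uniform odd position $a_e$ within $u$ of $12t+t/2$. Then, independently for each incidence $(v,e)$, choose a uniform triple in $\mathcal P^3$ with

$$
\ell_1+\ell_2+\ell_3=a_e-a_v .
$$

The right side is odd and within $2u$ of $9t$, so there are $\Omega(t^2/\log^3t)$ such triples.

Introduce three copies of $v$ at $a_v+\ell_1$, $a_v+\ell_1+\ell_2$ and $a_e$. Join $v$ and its successive copies by three equality equations, called *links*. The $j$th link receives the prime $\ell_j$ and the common residue of its two positions. In $e$, replace $v$ by the last copy. All variables of $e$ now lie at $a_e$, and $e$ receives the channel of the last link of one of its incidences. The new system is equisatisfiable with the old one.

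The $j$th position on a path, $1\le j\le4$, is within $5u$ of $3jt+t/2$. Subtracting $j\ell$, for any $\ell\in\mathcal P$, leaves a number within $13u$ of $t/2$. Thus all residues lie in $\{0,\dots,t\}$, and all positions lie in $[t,13t]$.

It remains to bound the number of equations on a channel. For a fixed incidence, each quadruple $(a_v,\ell_1,\ell_2,\ell_3)$ has probability $O(\log^3t/t^4)$. Suppose that its $j$th link uses a specified channel. Then $\ell_j$ is fixed, and there are $O(t^2/\log^2t)$ choices of the other two primes. Each choice determines $a_v$ modulo $\ell_j$, and therefore determines $a_v$. So this event has probability $O(\log t/t^2)$.

Split the incidence graph, whose degree is at most three, greedily into five matchings. For each matching, each $j\in[3]$ and each channel, let $X$ count the $j$th links of that matching on that channel. This is a sum of independent indicators with mean $O(\kappa\log t)$. With $Z:=3^{90}$ and $\kappa$ small,

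$$
\mathbb E Z^X\le\exp(Z\,\mathbb EX)\le t^{1/2}.
$$

There are $O(t^2)$ counts, so $\Phi:=\sum Z^X$ has expectation at most $t^3$.

Fix the positions and then the triples one at a time, never increasing the conditional expectation of $\Phi$. Each conditional expectation of $Z^X$ factors over the edges of its matching, so this takes polynomial time. At the end $\Phi\le t^3$, and every $X$ is at most $\frac1{30}\log_3t$. A channel therefore carries at most $\frac12\log_3t$ links. It carries at most as many other equations, since each of them took the channel of a different link. ∎

### A.4 Proof of Lemma 4

**Construction.** Write equation $e$ as $\sum_v\sigma_{ev}z_v=\sigma_e$. Its residual $\operatorname{res}_e(z):=\sum_v\sigma_{ev}z_v-\sigma_e$ lies in $\{-1,0,1,2\}$. Designate one variable $v(e)$ of $e$. Number the equations on each channel by $j_e=0,1,\dots$.

Choose $y_v,\hat y_v\in[0,L)$ such that, for every $\ell\in\mathcal P$,

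$$
y_v\equiv\sum_{e:\,\ell_e=\ell}3^{j_e}\sigma_{ev},\qquad
\hat y_v\equiv\sum_{e:\,\ell_e=\ell,\ v(e)=v}3^{j_e}\sigma_e\pmod\ell .
$$

Variable $v$ becomes a group at $a_v$ with target $\hat y_v$ and two items, of weights $0$ and $y_v$.

Let $f$ be an integer-valued polynomial whose coefficients have denominators prime to $\ell$. Then $f(a)\bmod\ell$ depends only on $a\bmod\ell$. By Definition 2,

$$
E_z(f):=\sum_v(z_vy_v-\hat y_v)f(a_v)\equiv\sum_{e:\,\ell_e=\ell}3^{j_e}\operatorname{res}_e(z)f(b_e)\pmod\ell. \tag{1}
$$

We also add *slack groups* at every $s\in\{d,\dots,3d\}^r$. There is one for each sign and each $0\le j\le C\Lambda$, where $C$ is a large constant. It has target $0$ and two items, of weights $0$ and $\pm2^jL$. In total there are $O(t^r\Lambda)$ items, all with weights $2^{O(\Lambda)}$ in absolute value.

**Solvable systems.** Let $z$ be a solution, and choose the weight $z_vy_v$ in the group of $v$. Let $f_s$ be the product Lagrange basis for $\{d,\dots,3d\}^r$. Since all primes exceed $2d$, (1) applies and shows that $L$ divides $E_z(f_s)$. Lemma 2 gives $|E_z(f_s)|\le2^{O(\Lambda)}$.

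For large $C$, we can thus choose one item from each slack group at $s$ with total weight $-E_z(f_s)$. For the resulting set $A$, the functional

$$
f\longmapsto\sum_{i\in A}y_if(a_i)-\sum_g\hat y_gf(a_g) \tag{2}
$$

vanishes on every $f_s$. Hence it vanishes on all polynomials of degree at most $2d$.

**Unsolvable systems.** Let $A$ be any set of items. Put $z_v=1$ exactly when $A$ contains the second item of the group of $v$. Some equation is violated; let $(\ell,b)$ be its channel. Let $f$ be the product Lagrange polynomial of $b$ on $\{0,\dots,t\}^r$, which has degree $d$.

Slack weights are divisible by $\ell$. By (1), the value of (2) at $f$ is therefore congruent modulo $\ell$ to the sum of $3^{j_e}\operatorname{res}_e(z)$ over this channel. That sum is nonzero, because its first nonzero residual is not divisible by $3$. Its absolute value is less than $3^{\log_3t}=t<\ell$. So (2) is a nonzero integer. Expanding $f$ in $a/H$ and applying Lemma 2 gives

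$$
|V_\beta(A)|\ge2^{-O(\Lambda)}\quad\text{for some }|\beta|\le d. \tag{3}
$$

If $r\ge2$, every nonzero $U_\beta(A)$ with $|\beta|\le D$ has absolute value at least $H^{-D}=2^{-O(\Lambda)}$. This completes that case.

**Merging for $r=1$.** Merge all groups at the same position into one. Its target is the sum of their targets. It has one item for each distinct sum obtained by choosing one weight from each old group. These sums are integers of absolute value $2^{O(t)}$, so dynamic programming lists them in time $2^{O(t)}$. Now $G\le13t$.

The conclusion for solvable systems is preserved. For an unsolvable system, a set with exactly one item per merged group has all $U_\beta=0$ and still satisfies (3).

For any other set $A$, choose a group position $a$ at which $A$ has $k\ne1$ items. Let $f$ be the Lagrange polynomial of $a$ on $\{0,\dots,H\}$. It has degree $H=D$ and no constant term, and

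$$
\sum_{i\in A}f(a_i)-\sum_gf(a_g)=k-1\ne0 .
$$

Lemma 2 gives $|U_\beta(A)|\ge2^{-O(t)}$ for some $1\le\beta\le D$. ∎

### A.5 Proof of Lemma 5

Lemma 4 remains true when $Q$ is increased. Keeping $Q=2^{O(\Lambda)}$, arrange that

$$
Q\ge\max\{4,\ H,\ D(2r)^D,\ (2D+1)^r(4e)^{2Dr}\},
$$

and that $Q\ge m^d$ if $r\ge2$. Let $\omega$ be the largest power of $1/2$ with $\omega^d\le Q^{-10}$. Define

$$
\eta:=\omega^D,\quad \theta:=\eta\,\omega^{d+1}Q^{-5},\quad
\lambda_i:=\frac{\bar a_i+\eta y_ie_1}{2r},\quad
\mu_g:=\frac{\bar a_g+\eta\hat y_ge_1}{2r}.
$$

Since $D=13d$, we have

$$
\eta\le\omega^{d+1}Q^{-110}. \tag{4}
$$

Together with $\omega^d>2^{-d}Q^{-10}$, this gives the stated ranges of $\lambda_i,\mu_g,\omega$ and $\theta$.

**Expansion.** For a position $a$ and weight $y$, set

$$
X:=\frac{\bar a^\top w}{2r},\qquad Y:=\frac{yw_1}{2r(1+X)}.
$$

As power series in $w$, these satisfy $\|X\|\le1/2$ and $\|Y\|\le Q$. The corresponding term of $\Delta_A$ is $\log(1+X)+\log(1+\eta Y)$. Moreover, $\|\log(1+X)\|\le1$ and $\|\log(1+\eta Y)-\eta Y\|\le\eta^2Q^2$.

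Let $U$ and $V$ be the signed sums of the terms $\log(1+X)$ and $Y$, respectively. There are at most $2Q$ terms, so

$$
\Delta_A=U+\eta V+R,\qquad \|U\|\le2Q,\quad\|V\|\le2Q^2,\quad\|R\|\le2\eta^2Q^3 .
$$

In particular, $\|\Delta_A\|\le3Q$. The coefficient of $w^\beta$ in $U$, for $\beta\ne0$, and the coefficient of $w^{\beta+e_1}$ in $V$ are

$$
\pm\frac{(|\beta|-1)!}{\beta!\,(2r)^{|\beta|}}\,U_\beta(A)
\qquad\text{and}\qquad
\pm\frac{|\beta|!}{\beta!\,(2r)^{|\beta|+1}}\,V_\beta(A).
$$

For monomials of degree at most $D$, both prefactors are at least $1/Q$.

**Solvable systems.** Take $A$ from Lemma 4. It has one item per group, so $U=0$. Also, $V$ has no terms of degree below $2d+2$. For $w\in W$, (4) and $\omega^d\le Q^{-10}$ give

$$
|\Delta_A(w)|\le2\eta Q^2\omega^{2d+2}+2\eta^2Q^3\le\theta/Q^2 .
$$

Since $|W|\le Q$, the sum of squares is at most $\theta^2/Q^3\le\theta^2/12$.

**Unsolvable systems.** Under the first alternative of Lemma 4, some coefficient of $\Delta_A$ of degree at most $D$ has absolute value at least

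$$
Q^{-2}-2\eta Q^2-2\eta^2Q^3\ge Q^{-3}.
$$

Under the second, some coefficient of degree at most $d+1$ has absolute value at least

$$
\eta Q^{-2}-2\eta^2Q^3\ge\eta Q^{-3}.
$$

In both cases, $F(v):=\Delta_A(\omega v)$ has a coefficient of degree at most $D$ with absolute value at least $\eta\omega^{d+1}Q^{-3}=Q^2\theta$.

Let $F_0$ be the truncation of $F$ to total degree $2D$. On $[0,1]^r$ we have $|F-F_0|\le3Q\omega^{2D}=3Q\eta^2$. Interpolate $F_0$ on the grid $W/\omega$, using Lemma 2 with $k=H'=2D$. This gives $\|F_0\|\le Q\max_{W/\omega}|F_0|$. Hence, by (4),

$$
\max_{w\in W}|\Delta_A(w)|\ge Q\theta-3Q\eta^2\ge\theta .\qquad∎
$$

### A.6 Proof of Lemma 6

Let $\Gamma(w):=\prod_g(1+\mu_g^\top w)\ge1$, and define

$$
c_0(s):=\sum_{w\in W}\frac{\prod_k(1+w_k)^{s_k}}{\Gamma(w)},\qquad
\pi_i:=\sum_{w\in W}\log(1+\lambda_i^\top w).
$$

The function $c_0$ is convex and nondecreasing, and $0\le\pi_i\le|W||\lambda_i|$. Independence gives $\mathbb E\,c_0(S_A)=\sum_we^{\Delta_A(w)}$. With $\psi(z):=e^z-1-z$, we obtain the exact identity

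$$
\sum_{i\in A}\pi_i-\mathbb E\,c_0(S_A)=B-\sum_{w\in W}\psi(\Delta_A(w)),\qquad
B:=\sum_{w\in W}(\log\Gamma(w)-1)\ge-|W|. \tag{5}
$$

The function $\psi$ is nonnegative. It is at most $z^2$ for $|z|\le1$, and at least $\theta^2/3$ for $|z|\ge\theta$. By Lemma 5, the maximum of (5) over $A$ is at least $B-\theta^2/12$ for a solvable system. It is at most $B-\theta^2/3$ otherwise.

**Bounding the slopes.** If $r\ge2$, set $c_1:=c_0$. Since $\omega\le1/m$, its partial derivatives on $[0,m]^r$ are at most $e^r|W|$.

If $r=1$, put $s_1:=26t$ and $s_0:=30s_1$. Let $c_1$ equal $c_0$ up to $s_0$, and continue it linearly with slope $c_0(s_0+1)-c_0(s_0)$. This function is convex and has slopes $2^{O(t)}$. Replacing $c_0$ by $c_1$ does not change (5) when $|A|\le s_0$, which includes the set with $|A|=G$ from Lemma 5.

Suppose that $|A|>s_0$. Then $s:=\mathbb ES_A\ge s_1$. The term $w=\omega$ gives

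$$
c_0(s_1)\ge(1+\omega)^{s_1-G}\ge(1+\omega)^{13t}.
$$

This is exponential in $t$, whereas $0\le c_0(0)\le|W|=O(t)$. Jensen's inequality and convexity give, for large $t$,

$$
\mathbb E\,c_1(S_A)\ge c_1(s)\ge\frac{s}{s_1}\big(c_0(s_1)-c_0(0)\big)\ge3|W|s .
$$

Thus $\sum_{i\in A}\pi_i-\mathbb E\,c_1(S_A)\le-2|W|\le B-1$. Both bounds following (5) therefore hold with $c_1$.

**Normalization.** Choose an integer $K=2^{O(\Lambda)}$ that is at least $4|W|$ and at least four times every slope of $c_1$ on $[0,m]^r$. Set

$$
c(s):=\frac{c_1(s)-c_1(0)}K+\frac{|s|}4,\qquad
\alpha_i:=\frac14+\frac{\pi_i}{K|\lambda_i|}.
$$

The two linear terms cancel in $\operatorname{val}(A)$. The lemma follows with $T:=(B-\theta^2/12+c_1(0))/K$ and $\epsilon_0:=\theta^2/(4K)$. Since $G$, $|W|$ and all exponents used in the table are $t^{O(1)}$, the claims on bit length and computing time also hold. ∎

### A.7 Proof of Theorem 7

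Take a 3-CNF formula with $M$ clauses. For each Boolean variable $z$, introduce $\bar z$ and the equation $z+\bar z=1$. Replace each clause $l_1\vee l_2\vee l_3$ by

$$
\bar l_1+u_1+u_2=1,\qquad u_2+l_2+u_3=1,\qquad u_3+u_4+\bar l_3=1,
$$

with four new variables. These equations can be satisfied exactly when the clause is true. Give each occurrence of a variable its own copy, and chain the copies by equalities. The result is a sparse system of size $O(M)$.

Choose the least admissible $t$ for which Lemma 3 applies. Then $t^r\Lambda=O(M)$. Apply Lemmas 3–6.

Put $\tau:=\epsilon_0/(30m^2)$ and $\gamma:=\tau^{-2}$. Round each $\alpha_i$, by at most $\tau$, to a rational in $[1/4,1/2]$. This changes $\operatorname{val}$ by at most $m\tau$. If $\mathbf A$ is the random set of accepting buyers, then with the rounded values,

$$
\Pi(x)=\mathbb E\operatorname{val}(\mathbf A)+\sum_i(x_i-\alpha_i)|\lambda_i|q_i(x_i).
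$$

Since $(x_i-\alpha_i)q_i(x_i)\le1/\gamma$, we have $\max\Pi\le\max\operatorname{val}+m\tau$.

Conversely, for any $A$, quote $\alpha_i-\tau$ to its members and $\alpha_i+\tau$ to the others. Then $\Pr(\mathbf A\ne A)\le me^{-1/\tau}\le m\tau$. As $|\operatorname{val}|\le m/2$, the profit is at least $\operatorname{val}(A)-2m^2\tau$. Including the rounding error, $\max\Pi$ is within $3m^2\tau=\epsilon_0/10$ of the maximum in Lemma 6.

Set $N:=2^{\lceil C\Lambda\rceil}$, with $C$ large enough that Assumption 2 holds and $1/N\le\epsilon_0/10$. A solution $x$ of (P) has $\Pi(x)\ge T-\epsilon_0/5$ if the formula is satisfiable. It has $\Pi(x)\le T-9\epsilon_0/10$ otherwise. By Proposition 1, these cases can be distinguished in time $N^{O(1)}$.

In both regimes $\varphi_r(N)=\Theta(t^r)$. Hence

$$
\varphi_r(N)\log N=\Theta(t^r\Lambda)=O(M),\qquad N^{O(1)}=2^{o(M)} .
$$

An algorithm running in time $O(N^{\delta\varphi_r(N)})$ would decide the formula in time $2^{O(\delta M)+o(M)}$. This contradicts ETH for small $\delta$. For $r\ge2$, Lemma 4 gives $m=O(t^r\Lambda)=O(\varphi_r(N)\log N)$. ∎

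### A.8 Proof of Lemma 8

Fix a frequency $\vartheta\in\mathbb R^r$, and put $\vartheta_0:=0$. For a law $p$ with mode $k^*$, let

$$
\zeta_k:=e^{\mathrm i(\vartheta_k-\vartheta_{k^*})}-1,\qquad u:=\sum_kp_k\zeta_k .
$$

Its characteristic function is $e^{\mathrm i\vartheta_{k^*}}(1+u)$. Since $p_{k^*}\ge1/(r+1)$,

$$
|1+u|^2=1-\sum_{k<l}p_kp_l|e^{\mathrm i\vartheta_k}-e^{\mathrm i\vartheta_l}|^2\le1-\frac1{r+1}\sum_kp_k|\zeta_k|^2. \tag{6}
$$

Suppose first that some late law in either sequence has $|u|>\rho$. The outcomes that are not heavy contribute at most $\rho/2$ to $|u|$. By Cauchy–Schwarz, $\sum_{k\text{ heavy}}p_k|\zeta_k|^2\ge\rho^2/4$. For each of the $K_0$ early laws in its class, the corresponding sum is at least $\rho^2/8$. These early laws occur in both sequences. By (6), the characteristic functions of both sums have modulus at most $N^{-C_1/(16(r+1))}$.

Otherwise, every late law has $|u|\le\rho\le1/2$. Truncating $\log(1+u)$ at degree $D_0$ then causes an error of at most $\rho^{D_0}\le N^{-C_1}$. The truncation is a polynomial in $(p_k)_{k\ne k^*}$. Its coefficients depend only on $\vartheta$ and $k^*$, and its norm is at most $2(2r)^{D_0}=N^{O(C_1)}$.

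Choose $C_2$ large relative to $C_1$. Equality of signatures implies that the sums of $\log(1+u)$ over the late laws differ by at most $3N^{1-C_1}$. The early factors agree, and so do the products of the phases $e^{\mathrm i\vartheta_{k^*}}$. Characteristic functions have modulus at most one, so the two functions differ by at most $6N^{1-C_1}$.

For large $C_1$, the difference is therefore at most $N^{-2r-3}$ at every frequency. Fourier inversion gives the same bound for each point probability. There are at most $(N+1)^r\le N^{2r}$ points. ∎

### A.9 Proof of Theorem 9

We may assume that $N$ exceeds a suitable constant. Restrict prices to multiples of $N^{-7}$. Replace each purchase probability by a nonnegative multiple of $N^{-6}$ that lies below it by at most $2N^{-6}$. Since $q_i$ is $N$-Lipschitz, these steps change the joint law by $O(N^{-5})$ in total variation. They change the profit by $O(N^{-4})$.

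There are $O(\log^r(1/\rho))$ classes. The number of entries in a signature is therefore

$$
O\big(K_0\log^r(1/\rho)+D_0^r\big)=O(\varphi_r(N)).
$$

Indeed, both terms are $O(\log N)$ for $r=1$. For $r\ge2$, the first is $O((\log N)^{3/2}(\log\log N)^r)$ and the second dominates. Each entry takes $N^{O(1)}$ values, and there are constantly many sets $J$. So there are $N^{O(\varphi_r(N))}$ tuples of signatures.

A signature is updated from its previous value and the next buyer's law, and expected revenue is additive. Thus the algorithm keeps, for each final tuple, a vector of largest revenue among all vectors with that tuple.

Consider the tuple of an optimal discretized vector. Its survivor has at least the same revenue. By Lemma 8, their expected costs differ by at most $\binom nrN\cdot N^{-3}$. Each survivor is evaluated by convolution in time $N^{O(1)}$. The returned vector has error $O(N^{-2})\le1/N$. ∎
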